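\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{Im}}
\DeclareMathOperator{\codim}{codim}

\title{Counting Controllable Sequences of Discrete-Time Switched Linear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A switching sequence of a discrete-time switched linear control system is controllable if every state can be reached from the origin along it. Earlier work bounds the length of the shortest such sequence; we ask how many there are. For controllable systems with $n$ states and $m\geq 2$ invertible modes, we prove that at most $n\lambda^t$ of the $m^t$ sequences of length $t$ are uncontrollable, where $\lambda=m-2+2\cos\frac{\pi}{2n+1}$. As $t\to\infty$, the largest possible number is asymptotic to an explicit constant times $\lambda^t$. In the same class, the length from which most sequences are controllable is, in the worst case, $(4/\pi^2+o(1))\,mn^2\ln n$ as $n\to\infty$. We also determine how the count depends on the rank of the control matrices. Finally, with no invertibility assumption, we show that every controllable system has a controllable sequence of length at most $n(n+1)/2$, which answers a question of Mason and Girard.
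\end{abstract}

\section{Introduction}

This paper is concerned with the switched linear control system
\begin{equation}
\label{slcs}
x_k=A_{i_k}x_{k-1}+B_{i_k}u_k,\qquad k\geq 1,
\end{equation}
whose state lies in $\R^n$ and whose mode is chosen at each step among $m\geq 2$ pairs $(A_i,B_i)$. A switching sequence $i_1\cdots i_t$ is \emph{controllable} if the inputs $u_1,\dots,u_t$ can steer $x_0=0$ to any prescribed $x_t$. The system is \emph{controllable} if each state can be reached from the origin along some sequence; this is equivalent to the existence of a controllable sequence~\cite{SC}. We ask how many of the $m^t$ sequences of length $t$ must then be controllable. Put differently, if the modes are drawn at random, with no knowledge of the matrices, how long does it take until every state is reachable?

The literature has concentrated on the shortest controllable sequence. The first estimates of its length are due to Conner and Stanford~\cite{CS84,CS87}; see also~\cite{EB,GSL}. For invertible matrices $A_i$, Mason and Girard~\cite{MG} proved the bound $\ell=n(n+1)/2$ and showed that it is attained when $m\geq n$. They left open whether any bound in terms of $n$ and $m$ holds for singular matrices. In the invertible case, a sequence that contains a controllable block is controllable, so their result bounds the proportion of uncontrollable sequences by $(1-m^{-\ell})^{\lfloor t/\ell\rfloor}$. This is small only when $t$ is exponentially large. The case in which all long sequences are controllable is studied in~\cite{BE}. Controllability under random switching is a classical topic for jump linear systems~\cite{JC}, and the probability that a given system with packet dropouts is controllable at a given time is computed in~\cite{Dilip}. We know of no earlier study of the worst case over all controllable systems.

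When the $A_i$ are permutation matrices and the inputs act on coordinates, our question concerns random walks on regular digraphs. There, polynomial hitting times are classical~\cite{AKLLR}, and so is the extremal role of the path in eigenvalue estimates~\cite{Fiedler}. For general matrices there is no underlying graph on $n$ vertices. Becker and Breuillard~\cite{BB} obtained uniform bounds on the probability that a random matrix product lies in a subvariety, but these concern semisimple groups and their rate is at least exponentially small in the dimension. We show that the path remains exactly extremal among all invertible matrices. The proof transfers to the lattice of subspaces an idea of Lov\'asz and Simonovits~\cite{LS}, who control a Markov chain by a concave bound on the mass of sets of each size.

The paper is arranged as follows. In Section~\ref{sec:count} we exhibit a system that minimizes the average dimension of the reachable space for all lengths at once, and we deduce the exact asymptotics of the maximal number of uncontrollable sequences. In Section~\ref{sec:typical} we determine, to first order in large dimension, the length from which most sequences are controllable. Section~\ref{sec:rank} takes the rank of the matrices $B_i$ into account. These three sections assume that the $A_i$ are invertible. Section~\ref{sec:degenerate} treats arbitrary matrices and settles the question of~\cite{MG}, and Section~\ref{sec:conclusion} concludes.

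{\bf Notations:} As in~\cite{MG}, $\Sigma=\{1,\dots,m\}$, and $\Sigma^t$ is the set of sequences of length $t$. For $w=i_1\cdots i_t$ we put $A_w=A_{i_t}\cdots A_{i_1}$ and we denote by
\[
\cR(w)=\im(A_{i_t}\cdots A_{i_2}B_{i_1},\dots,A_{i_t}B_{i_{t-1}},B_{i_t})
\]
the reachable space, which is $\{0\}$ for the empty sequence. Concatenation is written $vw$. For a subspace $W\subseteq\R^n$ we set $\codim W=n-\dim W$, and $A^{-1}W$ is the preimage of $W$, even if $A$ is singular. The canonical basis vectors are denoted by $e_x$, and $\one$ is their sum. We write $a\sim b$ if $a/b\to1$, and $\mathbb{N}=\{0,1,2,\dots\}$.

\section{The number of uncontrollable sequences}
\label{sec:count}

Until Section~\ref{sec:degenerate} the matrices $A_i$ are invertible. The matrices $B_i$ may have any number of columns, and some of them may be zero. We use two facts from~\cite[Lemma 2 and Theorem 1]{MG}. The first, which does not require invertibility, is
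\begin{equation}
\label{concat}
\cR(vw)=A_w\cR(v)+\cR(w).
\end{equation}
The second is that \eqref{slcs} is controllable if and only if no proper subspace contains every $\im(B_i)$ and is invariant under every $A_i$.

We first solve the extremal problem for the sum of the codimensions of the spaces $\cR(w)$, and then pass to the number of those that are proper.

\subsection{Average dimension of the reachable space}

Our examples are \emph{permutation systems}. The coordinates are indexed by a set of $n$ \emph{sites}, and mode $i$ is given by a permutation $\tau_i$ of the sites and a set of sites $Z_i$, through
\[
A_ie_x=e_{\tau_i(x)},\qquad \im(B_i)=\mathrm{span}\{e_x\mid x\in Z_i\}.
\]
Such a system is controllable if every orbit of the group generated by the $\tau_i$ meets some $Z_i$. Place a token on each site, and let mode $i$ move the tokens by $\tau_i$ and then remove those lying in $Z_i$. By~\eqref{concat} and induction, $\cR(w)$ is spanned by the vectors $e_x$ for which $x$ is empty after $w$. Hence $\codim\cR(w)$ is the number of surviving tokens. (The removed tokens form a version of the inverted orbit of~\cite{BaE}.)

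For $i\in\{1,2\}$, let $\sigma_i^k$ be the involution of $\{1,\dots,k\}$ that exchanges $x$ and $x+1$ whenever $1\leq x<k$ and $x\equiv i \pmod 2$, and fixes the remaining points. The \emph{path system} of dimension $n$ has $\tau_1=\sigma_1^n$, $\tau_2=\sigma_2^n$ and $\tau_i=\mathrm{id}$ for $i\geq3$. We put $Z_i=\{n\}$ for the index $i\in\{1,2\}$ with $i\equiv n\pmod 2$, and $Z_i=\emptyset$ for all other modes. This system is controllable. It is obtained from the extremal example with $n$ modes in~\cite{MG} by reversing the order of the sites, merging the modes according to their parity, and adding idle modes.

The number of modes of the path system that take a token from $x$ to $y$ without removing it is the $(x,y)$ entry of the symmetric $n\times n$ matrix
\[
M_n=\begin{pmatrix}
m-1&1&&\\
1&m-2&\ddots&\\
&\ddots&\ddots&1\\
&&1&m-2
\end{pmatrix},
\]
with $M_1=(m-1)$. For $t,k\in\mathbb{N}$ and a subspace $W$, define
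\[
\Phi^n_t(k)=\sum_{x=1}^{\min(k,n)}(M_n^t\one)_x,
\qquad
D_t(W)=\sum_{w\in\Sigma^t}\codim(\cR(w)+W).
\]

\begin{theorem}
\label{th:average}
Assume that \eqref{slcs} is controllable and that the matrices $A_i$ are invertible. Then $D_t(W)\leq\Phi_t^n(\codim W)$ for every $t\in\mathbb{N}$ and every subspace $W$. In particular,
\begin{equation}
\label{eq:average}
\sum_{w\in\Sigma^t}\codim\cR(w)\leq\one^\top M_n^t\one .
\end{equation}
For the path system, equality holds for every $t$ and every space of the form $W=\mathrm{span}\{e_{k+1},\dots,e_n\}$, including $W=\{0\}$.
\end{theorem}

The proof takes three lemmas. For a subspace $W$ we set
\begin{equation}
\label{eq:F}
F_iW=A_i^{-1}(W+\im(B_i)).
\end{equation}

\begin{lemma}
\label{l:basic}
For all subspaces $W,W'$ and all $t\in\mathbb{N}$,
\begin{align}
D_t(W)+D_t(W')&\leq D_t(W+W')+D_t(W\cap W'),\label{eq:super}\\
D_{t+1}(W)&=\sum_{i=1}^m D_t(F_iW),\label{eq:last}\\
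D_{t+1}(W)&\leq mD_t(W).\label{eq:first}
\end{align}
\end{lemma}

\begin{proof}
For any subspace $R$, the spaces $R+W$ and $R+W'$ have sum $R+W+W'$, and their intersection contains $R+(W\cap W')$. The dimension formula, summed over $R=\cR(w)$, gives~\eqref{eq:super}. By~\eqref{concat} we have $\cR(wi)+W=A_i(\cR(w)+F_iW)$, which gives~\eqref{eq:last}, and $\cR(iw)\supseteq\cR(w)$, which gives~\eqref{eq:first}.
\end{proof}

The next lemma is the main step. In this section it is used with $W_*=\{0\}$; the general form is needed in Section~\ref{sec:rank}.

\begin{lemma}
\label{l:step}
Assume that \eqref{slcs} is controllable, and let $W_*$ be a subspace of $\bigcap_iF_i\{0\}$. Let $\Phi:\mathbb{N}\to\R$ be nondecreasing and concave, and suppose that $D_t(W)\leq\Phi(\codim W)$ for all $W\supseteq W_*$. Then every $W\supseteq W_*$ of codimension $k\geq1$ satisfies
\[
D_{t+1}(W)\leq\Phi(k-1)+(m-2)\Phi(k)+\Phi(k+1).
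\]
\end{lemma}

\begin{proof}
Let $U\neq U'$ be subspaces of codimension $k$ containing $W_*$. Their sum and intersection contain $W_*$ and have codimensions $k-s$ and $k+s$ for some $s\geq1$. By~\eqref{eq:super} and concavity,
\begin{equation}
\label{eq:pair}
D_t(U)+D_t(U')\leq\Phi(k-s)+\Phi(k+s)\leq\Phi(k-1)+\Phi(k+1).
\end{equation}
The spaces $F_iW$ contain $W_*$ and have codimension at most $k$, so each term of the sum~\eqref{eq:last} is at most $\Phi(k)$. There are three cases.

If some $F_iW$ has codimension less than $k$, the sum is at most $\Phi(k-1)+(m-1)\Phi(k)$. This suffices because $\Phi(k)\leq\Phi(k+1)$.

If all the $F_iW$ have codimension $k$ and two of them differ, we apply~\eqref{eq:pair} to these two and bound each of the other $m-2$ terms by $\Phi(k)$.

In the last case, all the $F_iW$ equal one space $W'$ of codimension $k$. Then $\im(B_i)\subseteq W$ and $A_iW'=W$ for all $i$. Since $W$ is proper and the system is controllable, $W'\neq W$. By~\eqref{eq:last} and~\eqref{eq:first}, $mD_t(W')=D_{t+1}(W)\leq mD_t(W)$. Therefore
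\[
D_{t+1}(W)\leq (m-2)D_t(W')+\big(D_t(W')+D_t(W)\big),
\]
and we apply~\eqref{eq:pair} to $W'$ and $W$.
\end{proof}

\begin{lemma}
\label{l:profile}
The function $\Phi_t^n$ is nondecreasing and concave on $\mathbb{N}$, and
\[
\Phi^n_{t+1}(k)=\Phi^n_t(k-1)+(m-2)\Phi^n_t(k)+\Phi^n_t(k+1),\qquad 1\leq k\leq n.
\]
\end{lemma}

\begin{proof}
Extend a vector $v\in\R^n$ by $v_0=v_1$ and $v_{n+1}=0$. Then
\begin{equation}
\label{eq:M}
(M_nv)_x=v_{x-1}+(m-2)v_x+v_{x+1},\qquad 1\leq x\leq n.
\end{equation}
Since $m\geq2$, if the entries of $v$ are nonnegative and nonincreasing, so are those of $M_nv$. Hence $M_n^t\one$ has this property, which proves the first assertion. For the second, take $v=M_n^t\one$ and sum~\eqref{eq:M} over $x=1,\dots,k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:average}]
We have $D_0(W)=\codim W=\Phi_0^n(\codim W)$, and $D_t(\R^n)=0$ for all $t$. The inequality follows by induction on $t$ from Lemmas~\ref{l:step} and~\ref{l:profile}.

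For the path system and $W=\mathrm{span}\{e_{k+1},\dots,e_n\}$, the codimension of $\cR(w)+W$ is the number of tokens on the sites $1,\dots,k$ after $w$. Exactly $(M_n^t)_{yx}$ sequences of length $t$ bring the token starting at $y$ to $x$ without removing it. Summing over all $y$ and over $x\leq k$, and using the symmetry of $M_n$, we obtain $D_t(W)=\Phi_t^n(k)$.
\end{proof}

\subsection{Maximal number of uncontrollable sequences}

Let $\cN_t(n,m)$ be the largest number of uncontrollable sequences of length $t$ among controllable systems on $\R^n$ with $m$ modes and invertible matrices $A_i$. Set
\[
\lambda_n=m-2+2\cos\frac{\pi}{2n+1},\qquad
\kappa_n=\frac{1}{2n+1}\cot^2\frac{\pi}{4n+2}.
\]

\begin{theorem}
\label{th:count}
Let $n\geq1$ and $m\geq2$.
\begin{itemize}
\item[1.] For every $t$ we have $\cN_t(n,m)\leq\one^\top M_n^t\one\leq n\lambda_n^t$.
\item[2.] As $t\to\infty$ we have $\cN_t(n,m)\sim\kappa_n\lambda_n^t$. The number of uncontrollable sequences of the path system has the same asymptotics.
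\end{itemize}
\end{theorem}

For the second item we need to know that, in the path system, two tokens rarely survive together.

\begin{lemma}
\label{l:two}
The spectral radius of $M_n$ is $\lambda_n$, and $\one^\top M_n^t\one\sim\kappa_n\lambda_n^t$ as $t\to\infty$. In the path system, the number of sequences of length $t$ after which two given tokens both survive is $o(\lambda_n^t)$.
\end{lemma}

\begin{proof}
Let $\theta=\pi/(2n+1)$ and $\psi_x=\cos((x-\frac12)\theta)$. Then $\psi_0=\psi_1$ and $\psi_{n+1}=0$, so by~\eqref{eq:M} the positive vector $\psi=(\psi_1,\dots,\psi_n)^\top$ satisfies $M_n\psi=\lambda_n\psi$. The matrix $M_n$ is symmetric, nonnegative and irreducible, and has a positive diagonal entry. By the Perron--Frobenius theorem, its spectral radius is $\lambda_n$ and $\lambda_n^{-t}\one^\top M_n^t\one\to(\one^\top\psi)^2/\psi^\top\psi$. This limit is $\kappa_n$, because
\[
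\one^\top\psi=\frac{\sin n\theta}{2\sin(\theta/2)}=\frac12\cot\frac\theta2,
\qquad
\psi^\top\psi=\frac n2+\frac{\sin 2n\theta}{4\sin\theta}=\frac{2n+1}{4}.
\]

Give a token on site $x$ the weight $\psi_x$, and a removed token the weight $0$. Consider the tokens starting at $x<y$. Their total final weight, summed over $\Sigma^t$, is $\lambda_n^t(\psi_x+\psi_y)$. Let $a_t(x,y)$ be the part of this sum due to the sequences after which both survive. Some sequence of length $n-y+1$ drives the second token to site $n$ and removes it, and this is too short to remove the first. We extend it to length $n$ by repeating a mode with $Z_i=\emptyset$. Exactly one of the two tokens survives the resulting sequence. Hence there is $c<1$ such that $a_n(x,y)\leq c\lambda_n^n(\psi_x+\psi_y)$ for all $x<y$. Distinct tokens always occupy distinct sites, so this inequality can be iterated. It gives $a_t(x,y)\leq c^{\lfloor t/n\rfloor}\lambda_n^t(\psi_x+\psi_y)$, and the claim follows because $\psi$ is positive.
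\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
Each uncontrollable sequence contributes at least $1$ to the left side of~\eqref{eq:average}. Moreover $\one^\top M_n^t\one\leq n\lambda_n^t$, since $M_n$ is symmetric with spectral radius $\lambda_n$. This proves Item~1.

For the path system, \eqref{eq:average} is an equality. By Lemma~\ref{l:two}, its right side is asymptotic to $\kappa_n\lambda_n^t$, and the sequences with $\codim\cR(w)\geq2$ contribute $o(\lambda_n^t)$ to its left side. So this system has $(\kappa_n+o(1))\lambda_n^t$ uncontrollable sequences. The first inequality of Item~1 gives the matching upper bound.
\end{proof}

\begin{example}
For $n=m=2$, the number $\one^\top M_2^t\one$ is the Fibonacci number $f_{t+3}$, where $f_1=f_2=1$. A controllable planar system with two invertible modes therefore has at most $f_{t+3}$ uncontrollable sequences of length $t$. The path system is
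\[
A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad B_1=0,\qquad A_2=\mathrm{Id},\quad B_2=e_2.
\]
It has exactly $f_{t+3}-1$ of them, since only the sequence $1\cdots1$ leaves two tokens.
\end{example}

\begin{remark}
The case of a hyperplane in Theorem~\ref{th:average} has a direct meaning for the dual system $z_k=A_{i_k}^\top z_{k-1}$, $y_k=B_{i_k}^\top z_{k-1}$. Fix $z_0\neq0$ and draw the modes independently and uniformly. The outputs $y_1,\dots,y_t$ all vanish exactly when $\cR(i_t\cdots i_1)\subseteq z_0^\perp$. The expected index of the first nonzero output is therefore
\[
\sum_{t\geq0}m^{-t}D_t(z_0^\perp)\leq m\,e_1^\top(m\,\mathrm{Id}-M_n)^{-1}\one=m\,\frac{n(n+1)}2 .
\]
For the last equality, check with~\eqref{eq:M} that $v_x=(n(n+1)-x(x-1))/2$ solves $(m\,\mathrm{Id}-M_n)v=\one$. This bound is $m$ times that of~\cite{MG}, and the path system attains it with $z_0=e_1$, for every $m\geq2$.
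\end{remark}

\begin{remark}
Suppose that the modes are drawn independently with probabilities $p_i$, and let $p=\min_ip_i>0$. In the definition of $D_t$, give each occurrence of mode $i$ the multiplicative weight $p_i/p\geq1$. The proofs of Lemmas~\ref{l:basic}--\ref{l:profile} then go through with the total weight $1/p\geq2$ in place of $m$. Hence a sequence of length $t$ is uncontrollable with probability at most $n\big(1-4p\sin^2\frac{\pi}{4n+2}\big)^t$.
\end{remark}

\section{Length of typical controllable sequences}
\label{sec:typical}

For $\delta\in(0,1)$, let $\mathcal{T}_\delta(n,m)$ be the smallest $t$ such that $\cN_t(n,m)\leq\delta m^t$. Every extension of a controllable sequence is controllable, so this inequality then holds for all larger $t$.

\begin{theorem}
\label{th:typical}
For every fixed $\delta\in(0,1)$,
\[
\mathcal{T}_\delta(n,m)=\Big(\frac4{\pi^2}+o(1)\Big)\,m\,n^2\ln n\qquad\text{as }n\to\infty,
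\]
uniformly in $m\geq2$.
\end{theorem}

The lower bound does not follow from Theorem~\ref{th:count}, where $n$ is fixed. The path system does not provide it either: its tokens are all driven by one random walk and disappear together, so the logarithm is lost. We need a system with two active modes in which each token is about as slow as on the path, but many tokens behave independently.

Let $n$ be large, $K=\lceil\ln n\rceil$ and $L=2\lfloor n/(2K)\rfloor$, so that $L$ is even and $KL\sim n$. The \emph{grid system} is the following permutation system. Its sites are the pairs $(x,y)$, with \emph{column} $x\in\{1,\dots,L\}$ and \emph{row} $y\in\{1,\dots,K\}$, together with $n-KL$ extra sites fixed by all modes. We set
\[
\tau_1(x,y)=\begin{cases}
(2,\sigma_1^K(y))&\text{if }x=1,\\
(L-1,\sigma_2^K(y))&\text{if }x=L,\\
(\sigma_1^L(x),y)&\text{otherwise,}
\end{cases}
\qquad
\tau_2(x,y)=(\sigma_2^L(x),y),
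\]
and $\tau_i=\mathrm{id}$ for $i\geq3$. The set $Z_1$ consists of row $K$ and the extra sites, and the other sets $Z_i$ are empty. The grid is a single orbit, so the system is controllable.

We call the pairs of columns $\{1,2\}$ and $\{L-1,L\}$ the two \emph{ends}. A \emph{turn} of a token is an application of $\tau_1$ while it is in column $1$ or $L$. The point of the construction is that $\tau_1^2$ changes no column, but makes each token at an end perform one turn.

\begin{lemma}
\label{l:grid}
Fix $\varepsilon\in(0,\frac12)$. There are integers
\[
b=b(n)\sim(1-\varepsilon)(1-2\varepsilon)\frac4{\pi^2}n^2\ln n
\]
with the following property. If the modes of the grid system are drawn independently and uniformly from $\{1,2\}$, then, with probability tending to $1$ as $n\to\infty$, some token is still present after the $b$-th occurrence of mode~$2$.
\end{lemma}

\begin{proof}
Set
\[
\vartheta=\frac{\pi}{2(K-1)},\qquad
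N=\Big\lfloor\frac{(1-\varepsilon)\ln n}{|\ln\cos\vartheta|}\Big\rfloor,\qquad
b=\Big\lfloor\frac{(1-2\varepsilon)NL^2}{2}\Big\rfloor .
\]
Then $N\sim(1-\varepsilon)\frac8{\pi^2}K^2\ln n$. So $b$ has the stated asymptotics, $N\to\infty$, $N/L\to0$ and $\cos^N\vartheta\geq n^{\varepsilon-1}$. We let the tokens move forever, ignoring removals. A token of the grid has not been removed as long as it has not visited row $K$.

\emph{Step 1: columns.} Let $\tilde\sigma_i$ be the involution of $\mathbb{Z}$ that exchanges $x$ and $x+1$ whenever $x\equiv i\pmod2$. Let $f$ be the $2L$-periodic map on $\mathbb{Z}$ with $f(x)=f(1-x)=x$ for $1\leq x\leq L$. Since $L$ is even, $f\circ\tilde\sigma_i=\sigma_i^L\circ f$. The column of a token is thus the image under $f$ of a simple random walk on $\mathbb{Z}$, driven by the $\tilde\sigma_i$, which we call its lift. The token is at an end exactly when its lift is congruent to $-1$, $0$, $1$ or $2$ modulo~$L$.

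We \emph{mark} the $J=\lfloor L/4\rfloor-1$ tokens that start at $(4a+1,1)$, for $a=1,\dots,J$. The maps $\tilde\sigma_i$ commute with even translations. Hence the lifts of two marked tokens stay at a constant distance, which lies between $4$ and $L-8$. It follows that at any time at most one marked token is at an end.

For a marked token, let $s_1$ be the first time it is at an end, and let $s_{k+1}$ be the first time after $s_k$ at which it is at the opposite end. The differences $s_{k+1}-s_k$ are independent. Each is distributed as the time that a simple random walk started at $2$ takes to reach $\{2-L,L-1\}$, which has mean $L(L-3)$ and variance $O(L^4)$. By Chebyshev's inequality,
\begin{equation}
\label{eq:slow}
\mathbb{P}\big(s_{N+1}\geq(1-\varepsilon)NL^2\big)=1-o(1).
\end{equation}
Here and below, the estimates are uniform over the marked tokens.

\emph{Step 2: rows.} The orbits of $\sigma_i^K$ are the sets $I_j=\{j,j+1\}\cap\{1,\dots,K\}$ with $0\leq j\leq K$ and $j\equiv i\pmod2$. Between $s_k$ and $s_{k+1}$, all the turns of a marked token apply the same involution to its row, and the two involutions alternate with $k$. During this period the row therefore stays in one orbit $I_{j_k}$. Let $\chi_k\in\{0,1\}$ be the parity of the number of turns in the period.

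We have $j_1\in\{0,1\}$, according to the end reached first, and $j_1,\chi_1,\dots,\chi_k$ determine $j_{k+1}$. If $j_k=0$, then $j_{k+1}=1$. If $1\leq j_k\leq K-2$, the two values of $\chi_k$ give the two values $j_{k+1}=j_k\pm1$. Given $j_1$, let $\Gamma\subseteq\{0,1\}^N$ be the set of vectors $(\chi_1,\dots,\chi_N)$ for which $j_1,\dots,j_N\leq K-2$. If its vector lies in $\Gamma$, the token does not visit row $K$ up to time $s_{N+1}$.

To estimate $|\Gamma|$, let the $\chi_k$ be independent and uniform. Until it reaches $K-1$, the sequence $j_k$ is then a simple random walk reflected at $0$. The function $\cos(j\vartheta)$ is at most $1$, vanishes at $K-1$, and is an eigenfunction of this walk with eigenvalue $\cos\vartheta$. Therefore
\begin{equation}
\label{eq:Gamma}
2^{-N}|\Gamma|\geq\cos(j_1\vartheta)\cos^{N-1}\vartheta\geq\cos^N\vartheta\geq n^{\varepsilon-1}.
\end{equation}

\emph{Step 3: conditional independence.} Cut the switching sequence into blocks $1^{h_1}2,\ 1^{h_2}2,\dots$. The $h_l$ are independent, with $\mathbb{P}(h_l=h)=2^{-h-1}$ for $h\geq0$. Write $h_l=\eta_l+2q_l$ with $\eta_l\in\{0,1\}$. Then $q_l$ is independent of $\eta_l$, and $\mathbb{P}(q_l=q)=\frac34\,4^{-q}$, so that $\mathbb{E}(-1)^{q_l}=\frac35$. Let $\mathcal{F}$ be the $\sigma$-field generated by all the $\eta_l$. It determines the column of every token at the start of every block.

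For a marked token, let $\Lambda_k$ be the set of indices of the blocks that start at a time in $[s_k,s_{k+1})$ with the token at an end. Mode $1$ preserves each end, so a token enters or leaves an end only at the last letter of a block. Hence $j_1$, the sets $\Lambda_k$ and the number of blocks completed at each time $s_k$ are $\mathcal{F}$-measurable. The turns counted by $\chi_k$ all occur in the blocks of $\Lambda_k$. A block $l\in\Lambda_k$ contains $q_l+\eta_l$ turns if the token starts it in column $1$ or $L$, and $q_l$ turns otherwise. Thus, modulo $2$, $\chi_k$ is the sum of $\sum_{l\in\Lambda_k}q_l$ and an $\mathcal{F}$-measurable term.

By Step~1, the sets $\Lambda_k$, for all $k$ and all marked tokens, are pairwise disjoint. Conditionally on $\mathcal{F}$, the bits $\chi_k$ of all the marked tokens are therefore independent. Each $\chi_k$ takes each of its two values with conditional probability at least $\frac12\big(1-(3/5)^{|\Lambda_k|}\big)$.

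\emph{Step 4: conclusion.} Call a marked token \emph{good} if at least $b$ blocks are completed at time $s_{N+1}$ and $\sum_{k=1}^N(3/5)^{|\Lambda_k|}\leq\frac12$. This event is in $\mathcal{F}$. The first condition holds with probability $1-o(1)$, by~\eqref{eq:slow} and the law of large numbers for the occurrences of mode $2$.

For the second, note that each arrival at an end during $[s_k,s_{k+1})$ starts a new block of $\Lambda_k$. After leaving an end, the token reaches the opposite one before returning with probability $1/(L-3)$. The number of arrivals is thus geometric with this parameter, and
\[
\mathbb{E}\,(3/5)^{|\Lambda_k|}\leq\frac1{L-3}\sum_{a\geq1}(3/5)^a=\frac{3}{2(L-3)}.
\]
By Markov's inequality, the second condition fails with probability at most $3N/(L-3)=o(1)$. A second use of Markov's inequality shows that, with probability $1-o(1)$, at least $J/2$ marked tokens are good.

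For a good token, $\prod_{k=1}^N\big(1-(3/5)^{|\Lambda_k|}\big)\geq\frac12$. By Step~3 and~\eqref{eq:Gamma}, conditionally on $\mathcal{F}$, its vector $(\chi_1,\dots,\chi_N)$ lies in $\Gamma$ with probability at least $\frac12n^{\varepsilon-1}$, independently of the other marked tokens. In that case it survives the first $b$ blocks. The probability that no token survives these blocks is therefore at most
\[
o(1)+\exp\big(-\tfrac14Jn^{\varepsilon-1}\big).
\]
This tends to $0$, because $J\sim n/(4\ln n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:typical}]
Fix $\varepsilon\in(0,\frac12)$. Since $m-\lambda_n=4\sin^2\frac{\pi}{4n+2}$, Theorem~\ref{th:count} gives
\[
m^{-t}\cN_t(n,m)\leq n\exp\Big(-\frac{4t}{m}\sin^2\frac{\pi}{4n+2}\Big).
\]
For $t\geq(1+\varepsilon)\frac4{\pi^2}mn^2\ln n$, the right side is at most $n^{-\varepsilon+o(1)}$, uniformly in $m$. This proves the upper bound.

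For the lower bound, draw the modes of the grid system independently and uniformly from $\Sigma$. The modes $i\geq3$ have no effect, and deleting them leaves a uniform random sequence over $\{1,2\}$, to which Lemma~\ref{l:grid} applies. In the full sequence, the time of the $b$-th occurrence of mode $2$ has mean $mb$ and variance at most $m^2b$. It exceeds $(1-\varepsilon)mb$ with probability at least $1-1/(\varepsilon^2b)$. Hence the proportion of uncontrollable sequences of length $\lfloor(1-\varepsilon)mb\rfloor$ tends to $1$, uniformly in $m$. As $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Rank-dependent bounds}
\label{sec:rank}

In~\cite{CS84,CS87,MG} the shortest length is also studied in terms of the rank of the control matrices. The counting problem has an equally precise answer in that setting. For $1\leq r<n$, let $\cN_t(n,r,m)$ be defined as $\cN_t(n,m)$, with the additional requirement that every $B_i$ has rank at least $r$.

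\begin{theorem}
\label{th:rank}
Let $1\leq r<n$ and $d=n-r$. If \eqref{slcs} is controllable, the matrices $A_i$ are invertible and every $B_i$ has rank at least $r$, then
\begin{equation}
\label{eq:rank}
\sum_{w\in\Sigma^{t+1}}\codim\cR(w)\leq m\,\one^\top M_d^t\one\qquad\text{for all }t\in\mathbb{N}.
\end{equation}
Moreover $\cN_{t+1}(n,r,m)\leq md\lambda_d^t$ for all $t$, and $\cN_{t+1}(n,r,m)\sim m\kappa_d\lambda_d^t$ as $t\to\infty$. These asymptotics, and equality in~\eqref{eq:rank} for all $t$, are attained by one system in which every $B_i$ has rank exactly $r$.
\end{theorem}

\begin{proof}
Write $\Phi_t=\Phi_t^d$, which is constant from $d$ on. We must show that $D_{t+1}(\{0\})\leq m\Phi_t(d)$. Each space $F_i\{0\}=A_i^{-1}\im(B_i)$ has codimension at most $d$.

Suppose first that these spaces all equal one space $W_*$. Every $W\supseteq W_*$ has codimension at most $d$, so $D_0(W)=\Phi_0(\codim W)$. By Lemmas~\ref{l:step} and~\ref{l:profile} and induction, $D_t(W)\leq\Phi_t(\codim W)$ for all $t$ and all $W\supseteq W_*$. Then~\eqref{eq:last} gives $D_{t+1}(\{0\})=mD_t(W_*)\leq m\Phi_t(d)$.

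Suppose now that two of the spaces $F_i\{0\}$ differ, so that their sum has codimension at most $d-1$. We prove by induction on $t$ that
\[
D_{t+1}(W)\leq m\Phi_t(\codim W)\qquad\text{for every subspace }W.
\]
For $t=0$ this holds because $\codim(\im(B_i)+W)\leq\min(d,\codim W)$. Assume it for $t$, and let $k=\codim W$. The case $k=0$ is trivial. If $1\leq k\leq d$, we apply Lemma~\ref{l:step} with $W_*=\{0\}$ and $\Phi=m\Phi_t$, and then Lemma~\ref{l:profile}. If $k>d$, we use~\eqref{eq:last} and apply~\eqref{eq:super} to two distinct spaces $F_i\{0\}$, which gives
\begin{align*}
D_{t+2}(W)\leq D_{t+2}(\{0\})&=\sum_{i=1}^mD_{t+1}(F_i\{0\})\\
&\leq m\big(\Phi_t(d-1)+(m-1)\Phi_t(d)\big)=m\Phi_{t+1}(d).
\end{align*}
Since $\Phi_{t+1}(d)=\Phi_{t+1}(k)$, this completes the induction and the proof of~\eqref{eq:rank}. The upper bounds on $\cN_{t+1}(n,r,m)$ follow from Lemma~\ref{l:two}, as in Theorem~\ref{th:count}.

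Finally, take the permutation system on $\{1,\dots,n\}$ with $Z_i=\{d+1,\dots,n\}$ for all $i$, in which $\tau_1,\tau_2$ act as $\sigma_1^{d+1},\sigma_2^{d+1}$ on the first $d+1$ sites and fix the others, and $\tau_i=\mathrm{id}$ for $i\geq3$. It is controllable, and every $B_i$ has rank $r$. Whatever the first mode, the tokens occupy exactly the sites $1,\dots,d$ after one step. From then on they move and are removed as in the path system of dimension $d$. The remaining assertions thus follow from Theorems~\ref{th:average} and~\ref{th:count}.
\end{proof}

\section{The degenerate case}
\label{sec:degenerate}

We now allow singular matrices $A_i$. If every mode satisfies
\begin{equation}
\label{relax}
\im(A_i)+\im(B_i)=\R^n,
\end{equation}
then state feedback makes all the $A_i$ invertible without changing the spaces $\cR(w)$~\cite[Remark 1]{MG}, and the preceding results apply. Otherwise, controllable sequences can remain rare at all lengths. To say how rare, we need a bound on the length of the shortest one. Mason and Girard~\cite[Section 4]{MG} ask whether such a bound exists, and whether the length can exceed $n(n+1)/2$. The first item below answers both questions.

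\begin{theorem}
\label{th:degenerate}
Let \eqref{slcs} be controllable, with arbitrary matrices $A_i$. Let $P_t$ be the proportion of controllable sequences in $\Sigma^t$, and let $\ell=n(n+1)/2$.
\begin{itemize}
\item[1.] There is a controllable sequence of length at most $\ell$.
\item[2.] The sequence $P_t$ is nondecreasing, and $P_t\geq m^{-\ell}$ for $t\geq\ell$. It tends to $1$ if and only if every mode satisfies~\eqref{relax}.
\item[3.] For every $m>n$ there is a controllable system with $P_t\leq(n/m)^\ell$ for all $t$. Thus the exponent $\ell$ in Item~2 is optimal for fixed $n$ as $m\to\infty$.
\end{itemize}
\end{theorem}

We keep the definition~\eqref{eq:F} of $F_iW$, now read as a preimage. Call mode $i$ \emph{admissible} for a subspace $W$ if $\im(A_i)+\im(B_i)+W=\R^n$. A mode that is admissible for $W$ is admissible for every larger subspace.

\begin{lemma}
\label{l:peel}
We have $\cR(wi)+W=\R^n$ if and only if $i$ is admissible for $W$ and $\cR(w)+F_iW=\R^n$. If $i$ is admissible for $W$, then $\dim F_iW=\dim(W+\im(B_i))$.
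\end{lemma}

\begin{proof}
The matrix $A_i$ induces an injective map $\R^n/F_iW\to\R^n/(W+\im(B_i))$, which is onto exactly when $i$ is admissible. This gives the second assertion. By~\eqref{concat}, $\cR(wi)+W=\R^n$ means that this map sends the image of $\cR(w)$ in $\R^n/F_iW$ onto its whole target. As the map is injective, this happens exactly when it is onto and that image is all of $\R^n/F_iW$.
\end{proof}

We modify the recursion for the reachable set in~\cite{MG} so that it uses a mode only once that mode is admissible:
\[
V_0=\{0\},\qquad
V_{j+1}=V_j+\sum_{i\text{ admissible for }V_j}\big(A_iV_j+\im(B_i)\big).
\]
By a \emph{move} we mean the replacement of a subspace $W$ by $F_iW$, where $i$ is admissible for $W$. By Lemma~\ref{l:peel}, a move never decreases the dimension.

\begin{lemma}
\label{l:moves}
If \eqref{slcs} is controllable, then $\dim V_j\geq j$ for $j\leq n$. Moreover, if $V_j\not\subseteq W$, then at most $j$ moves lead from $W$ to a subspace of larger dimension.
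\end{lemma}

\begin{proof}
Suppose that $V_{j+1}=V_j$, and call this space $V$. If $i$ is admissible for $V$, then $\im(B_i)\subseteq V$ and $A_iV\subseteq V$. Thus $F_iV\supseteq V$, and equality holds by the dimension formula of Lemma~\ref{l:peel}. By the same lemma, $\cR(wi)+V=\R^n$ implies $\cR(w)+V=\R^n$, for any $w$ and $i$. Deleting the letters of a controllable sequence one by one from the end, we obtain $V=\R^n$. So the spaces $V_j$ increase strictly until they reach $\R^n$, which proves the first assertion.

We prove the second by induction on $j$. It is vacuous for $j=0$. For $j\geq1$ we may assume $V_{j-1}\subseteq W$, since otherwise the induction hypothesis applies. Then some mode $i$, admissible for $V_{j-1}$ and hence for $W$, satisfies $A_iV_{j-1}+\im(B_i)\not\subseteq W$. If $\im(B_i)\not\subseteq W$, the move to $F_iW$ increases the dimension. Otherwise $F_iW=A_i^{-1}W$ has the same dimension as $W$ and does not contain $V_{j-1}$, so at most $j-1$ further moves suffice.
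\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:degenerate}]
By Lemma~\ref{l:moves}, a subspace of dimension $k<n$ does not contain $V_{k+1}$, so its dimension can be increased in at most $k+1$ moves. Hence $\R^n$ is reached from $\{0\}$ by $s\leq1+2+\dots+n=\ell$ moves, using modes $i_1,\dots,i_s$ in this order. Applying Lemma~\ref{l:peel} $s$ times shows that the reversed sequence $i_s\cdots i_1$ is controllable. This proves Item~1.

Since $\cR(iw)\supseteq\cR(w)$, adding letters at the beginning of a sequence preserves controllability. Thus $P_t$ is nondecreasing, and $P_\ell\geq m^{-\ell}$ by Item~1. If every mode satisfies~\eqref{relax}, then $P_t\to1$ by Theorem~\ref{th:count}, applied after feedback. A mode violating~\eqref{relax} cannot end a controllable sequence, so in the presence of such a mode $P_t\leq1-1/m$. This proves Item~2.

By~\cite[Theorem 2]{MG}, there is a controllable system on $\R^n$ with $n$ modes whose shortest controllable sequences have length $\ell$. Add $m-n$ modes with $A_i=0$ and $B_i=0$. Each of them resets the reachable space to $\{0\}$, so a controllable sequence must end with $\ell$ letters taken among the original $n$ modes. This gives Item~3.
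\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Among controllable systems with invertible modes, the path system has the smallest average reachable space at every length. This yields the exact asymptotics of the maximal number of uncontrollable sequences, with or without a rank constraint. Together with the grid system, it shows that random switching needs about $\frac4{\pi^2}mn^2\ln n$ steps in the worst case. With singular modes, random switching may rarely succeed, although the bound $n(n+1)/2$ on the shortest controllable sequence persists. We have not determined $\cN_t(n,m)$ exactly for every $t$. Doing so would in particular give the worst-case shortest length for $m<n$, which is the first $t$ with $\cN_t(n,m)<m^t$. It would also be interesting to find the extremal systems under Markov switching.

\end{document}
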